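# A Sharp Spectral Threshold for Kernel Confidence Intervals with a Global Bandwidth: The Conditional Hazard Function with Dependent Gaussian Curves

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kernel confidence intervals with a functional covariate are justified one curve at a time, but they are often computed with one bandwidth for all curves. We determine when this is legitimate for the plug-in interval for the conditional hazard function. The covariate is an infinite-dimensional Gaussian element with eigenvalues $\lambda_j$, and the sample obeys an exponential covariance inequality of the kind given by quasi-association. The responses are conditionally independent, with a locally Hölder law. The interval has nominal level $1-\zeta$ and is evaluated at a new curve drawn from the covariate law. Bandwidths tend to zero, and the response bandwidth is at least $n^{-1/2}$.

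The answer depends on $\kappa=\lim j^{-1/2}\log(1/\lambda_j)$, which is assumed to exist. Consider a smooth nondegenerate single-index model. If $\kappa=0$, as for every polynomial spectrum, the coverage tends to zero for every global bandwidth, even a data-driven one. If $0<\kappa<\infty$, the limiting coverage with deterministic global bandwidths is at most $(1-\zeta)\operatorname{erf}(\kappa)$, and this value is attained when the index lies in the Cameron–Martin space. If $\kappa=\infty$, a global bandwidth attains the nominal level, with no single-index assumption. For $\kappa=0$ we also obtain the actual limit law of the estimator in the single-index model, provided that the local sample is nonempty with probability tending to one and the response bandwidth is small enough. A nearest-neighbour rule has the nominal coverage for every spectrum.

**Keywords:** conditional hazard function; confidence interval; small ball probability; quasi-association; functional data

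**MSC:** 62G15; 62G20; 62R10; 60G15

## 1. Introduction

Nonparametric functional statistics studies the influence of a random curve on a real response by averaging over the observed curves that are close to a given curve $r$; see [2]. The accuracy of the average depends on the small ball probability $\phi_r(h)$, the mass of the ball of radius $h$ around $r$.

Asymptotic normality of such averages was proved under strong mixing in [3], under independence in [4], and for ergodic data in [5]. Quasi-association was introduced in [6], extended to Hilbert spaces in [7], and applied to functional regression in [8]. Daoudi, Chikr Elmezouar and Alshahrani [1] treat the conditional hazard function under this form of dependence and derive a plug-in confidence interval.

These theorems fix $r$. To produce a confidence interval, they need a bandwidth for which the local sample at $r$ is large, yet small enough for the noise to dominate the bias. In applications the bandwidth is often selected once for all curves, for instance by cross-validation [9]. The simulations in [1] likewise use a randomly generated evaluation curve and cross-validated bandwidths. In finite dimension, with a continuous positive design density, one undersmoothing bandwidth serves every point. We ask whether any single bandwidth can do so in infinite dimension.

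Local bandwidths and nearest neighbours have been advocated for functional data in [10,11]. Optimal rates were studied in [12–14], and [14] shows that bias and variance can have different orders at the optimal bandwidth. Those results leave open the usual remedy, which is to take a smaller bandwidth.

The dependence of $\phi_r(h)$ on $r$ was examined in [15,16]. For a random Gaussian centre, $-\log\phi_r(h)$ has a deterministic first-order equivalent [17,18]. That equivalent suggests that typical curves are all alike. We show that coverage is decided by the next term, which is random.

Our main result, Theorem 4, identifies $\lambda_j\approx e^{-\kappa\sqrt j}$ as the critical spectrum. For smooth nondegenerate single-index models and spectra with $\kappa=0$, no global bandwidth has positive limiting coverage, so undersmoothing cannot repair the interval. At the critical spectrum, and for a Cameron–Martin index, the best limiting coverage over deterministic global bandwidths is exactly $(1-\zeta)\operatorname{erf}(\kappa)$. Theorem 3 gives the limit law that replaces the usual one when $\kappa=0$. These statements do not contradict the pointwise theorems. They show that, when $\kappa=0$, the bandwidth conditions of those theorems can hold simultaneously only on a null set of curves. To our knowledge, the coverage theorem and the limit law are new even for independent observations.

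The tools have classical origins. Exponential tilting for Hilbert-space small balls goes back to [19]. Theorem 1 is an analogue of the second-order expansions of lossy source coding [20], and Lemma 1(ii) is a conditional limit estimate in the spirit of [21]. The idea of treating the bias at a random point as a random variable appears in [22].

Section 2 defines the estimator and the interval. Section 3 studies the local sample size and the limit law, and Section 4 studies coverage. Section 5 contains examples and Section 6 concludes. The lemmas are proved in Appendix A.

## 2. Model and Estimator

Let $\mathcal H$ be a separable Hilbert space. We observe $(R_i,S_i)\in\mathcal H\times\mathbb R$ for $1\le i\le n$, where each $R_i$ has law $\mu$. Write $F^x$, $f^x$ and $Z^x=f^x/(1-F^x)$ for the conditional distribution function, density and hazard of $S_i$ given $R_i=x$. The point $s\in\mathbb R$ is fixed throughout.

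Let $K$ be a kernel and $H$ a distribution function with density $H'$. We write $h$ and $g$ for the bandwidths called $h_K$ and $h_H$ in [1], and put

$$K_i=K(\|R_i-r\|/h),\qquad H_i=H((s-S_i)/g),\qquad H_i'=H'((s-S_i)/g).$$

The estimators at $(r,s)$ are

$$\hat F=\frac{\sum K_iH_i}{\sum K_i},\qquad \hat f=\frac{\sum K_iH_i'}{g\sum K_i},\qquad \hat Z=\frac{\hat f}{1-\hat F}.\tag{1}$$

Let $\Phi$ be the standard normal distribution function and $u=\Phi^{-1}(1-\zeta/2)$. The plug-in interval is

$$I_n(r)=[\hat Z-u\hat e,\ \hat Z+u\hat e],\qquad \hat e^2=\frac{\sum K_i^2}{(\sum K_i)^2}\cdot\frac{\hat Z\int H'^2}{g(1-\hat F)}.\tag{2}$$

This is the interval of [1, Section 4], written with the factors $g$ and $\int H'^2$ that the variance of $\hat f$ requires.

We call the estimator *void* at $r$ if $\sum K_iH_i'=0$ or $\hat F=1$. In that case (2) is undefined or reduces to $\{0\}$, and we set $I_n(r)=\emptyset$.

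A *global bandwidth* is a pair $(h,g)$ of positive measurable functions of the sample, not depending on $r$, such that $h+g\to0$ in probability and $g\ge n^{-1/2}$ for large $n$. Unless stated otherwise, $r$ has law $\mu$ and is independent of the sample. The *coverage* is

$$\mathcal C_n=\mathbb P\big(Z^r(s)\in I_n(r)\big).$$

It is the expected proportion of curves at which the interval is correct.

Let $\mathbb E_r$ denote expectation with $r$ held fixed, and let $E_K\chi=\mathbb E_r[K_1\chi(R_1)]/\mathbb E_rK_1$. Let $T$ have density $H'$, and put $f_g(x)=\mathbb Ef^x(s-gT)$ and $F_g(x)=\mathbb EF^x(s-gT)$. The smoothed target, the bias and the local sample size are

$$\bar Z=\frac{E_Kf_g}{1-E_KF_g},\qquad B=\bar Z-Z^r(s),\qquad X=ng\,\phi_r(h),$$

where $\phi_r(h)=\mu\{x:\|x-r\|\le h\}$. These quantities are defined for fixed $(h,g)$, and random bandwidths are substituted afterwards. With $d(x)=f_g(x)-Z^r(s)(1-F_g(x))$, we have

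$$E_Kd=(1-E_KF_g)\,B.\tag{3}$$

## 3. The Local Sample Size and the Limit Law of the Kernel Estimator

### 3.1. Assumptions and Background

The letters $c,C$ denote positive constants that may change from line to line. A constant $C_r$ may also depend on $r$.

**(C1)** The space $\mathcal H$ is infinite-dimensional and $\mu$ is centred Gaussian. Its covariance operator has eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ and orthonormal eigenbasis $(e_j)$.

**(C2)** The sequence $(R_i)$ is strictly stationary, and every bounded Lipschitz function $\chi$ satisfies
$$|\operatorname{Cov}(\chi(R_1),\chi(R_{1+k}))|\le Ce^{-ck}\operatorname{Lip}(\chi)^2,\qquad k\ge1.$$

**(C3)** Given $(R_i)$, the responses are independent and $S_i$ has density $f^{R_i}$. There is $b\in(0,1]$ such that, for every $r$, we have $f^r(s)>0$ and $(x,y)\mapsto(f^x(y),F^x(y))$ is $b$-Hölder near $(r,s)$.

**(C4)** The kernel $K$ vanishes on $(1,\infty)$. On $[0,1]$ it is nonincreasing and Lipschitz, with $c(1-t)\le K(t)\le1$. The density $H'$ is bounded, supported in $[-1,1]$, nondecreasing on $[-1,0]$ and nonincreasing on $[0,1]$.

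**(C5)** The limit $\kappa=\lim_{j\to\infty}j^{-1/2}\log(1/\lambda_j)$ exists in $[0,\infty]$.

**(C6)** *(Smooth nondegenerate single-index model.)* We have $F^x(y)=F(y,\langle\gamma,x\rangle)$, where $F(y,z)$ and $f=\partial_yF$ are $C^2$ near $\{s\}\times\mathbb R$. The function $Z=f/(1-F)$ satisfies $\partial_zZ(s,z)\ne0$ for almost every $z$. The vector $\gamma$ is nonzero and is not an eigenvector of the covariance operator.

For $\theta>0$ put $w_j=\theta\lambda_j/(1+\theta\lambda_j)$. We associate with each small $h$ the solution $\theta$ of

$$h^2=\sum_j\lambda_j(1-w_j)(2-w_j).\tag{4}$$

The right side decreases continuously to zero in $\theta$, so $h\to0$ if and only if $\theta\to\infty$. Write $r_j=\langle r,e_j\rangle=\sqrt{\lambda_j}\,x_j$, so that the $x_j$ are independent standard normal variables. Define

$$\Lambda=\theta h^2=\sum_jw_j(2-w_j),\qquad a=\tfrac12\sum_j\big[-\log(1-w_j)-w_j+w_j^2\big],$$

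$$\sigma^2=\tfrac12\sum_jw_j^2,\qquad G=\frac1{2\sigma}\sum_jw_j(x_j^2-1).$$

The quantity $a$ is continuous and increasing in $\theta$. For $\gamma=\sum\gamma_je_j\neq0$, define also

$$m=-\sum_j\gamma_j(1-w_j)r_j,\qquad \tau^2=\mathbb Em^2=\theta^{-2}\sum_j\frac{\gamma_j^2w_j^2}{\lambda_j},\qquad v=\theta^{-1}\sum_j\gamma_j^2w_j.$$

The identity $\theta\lambda_j(1-w_j)=w_j$ and the Cauchy–Schwarz inequality give, for $\theta\ge1$,

$$\tau^2\le v\le\|\gamma\|^2/\theta,\qquad v\le C\tau,\qquad \tau\ge c/\theta,\qquad \theta^2\tau^2\uparrow\sum_j\gamma_j^2/\lambda_j.\tag{5}$$

The last sum is finite exactly when $\gamma$ lies in the Cameron–Martin space of $\mu$.

We write $U\asymp_PV$ when $U/V$ and $V/U$ are both $O_P(1)$. Suppose that a statement about $r\sim\mu$ holds in probability as $(h,g)\to0$. Then it also holds along any global bandwidth, by conditioning on the sample. We use this fact without further mention.

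### 3.2. Comments on the Conditions

Condition (C2) holds for quasi-associated sequences with an exponentially decaying covariance coefficient, by the covariance inequality of [7] (Corollary A1 in [1]). It also holds for independent and finitely dependent Gaussian curves. No condition on joint small ball probabilities is needed. Conditional independence of the responses holds in the simulation model of [1]. Since (1) and (2) do not depend on the scale of $K$, condition (C4) admits both the uniform and the quadratic kernel. Condition (C6) is used only to control the bias.

Informally, the interval works when $1\ll X\ll B^{-2}$. Under (C6), the bias is of order at least $1/\theta$, so $\log X$ must fall in a window of length at most about $2\log\theta$. Across curves, $\log X$ is approximately normal with standard deviation $\sigma$. A global bandwidth can move the centre of this distribution, but the ratio $(\log\theta)/\sigma$ tends to $\sqrt2\,\kappa$ whatever the bandwidth.

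### 3.3. The Local Sample Size at a Random Curve

**Theorem 1.** *Under (C1), as $h\to0$, we have $\sigma\to\infty$, $G\to\mathcal N(0,1)$ in distribution, and*

$$\log\phi_r(h)=-a-\sigma G-\log\sigma+O_P(1).$$

**Proof of Theorem 1.** Each $w_j$ tends to one, so $\sigma\to\infty$. Since $\sum w_j^3\le2\sigma^2$, Lyapunov's theorem applies to $G$. The expansion is part (i) of the following lemma for the uniform kernel. ∎

**Lemma 1.** *Assume (C1) and (C4), and let $h\to0$.*

*(i) For $l=1,2$, $\ \mathbb E_rK_1^l\asymp_P\sigma^{-1}e^{-a-\sigma G}\,(K(1)+1/\Lambda)^l$.*

*(ii) For $\gamma\ne0$ and $\omega(x)=\langle\gamma,x-r\rangle$, we have $E_K\omega=m+o_P(\tau)$ and $E_K\omega^2=v+o_P(\tau)$.*

The next lemma compares the deterministic scales.

**Lemma 2.** *Under (C1), for small $h$,*
$$1\le2\sigma^2\le\Lambda\le\theta,\qquad\sigma^2\le a\le C\Lambda\log\theta,$$
*and $a/\log\theta\to\infty$. If (C5) also holds, then $(\log\theta)/\sigma\to\sqrt2\,\kappa$, and $\Lambda=O(\log^2\theta)$ when $\kappa>0$.*

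Two consequences will be used repeatedly. First, by Theorem 1,

$$\sup_t\big|\mu\{r:\log\phi_r(h)\le t\}-\Phi((t+a)/\sigma)\big|\to0.\tag{6}$$

Second, $g\ge n^{-1/2}$ gives $\log n\le2\log X-2\log\phi_r(h)$. Hence, for a global bandwidth and with probability tending to one,

$$\log n\le2\log X+C\Lambda\log\theta.\tag{7}$$

**Corollary 1.** *Assume (C1) and (C5) with $\kappa=0$. Let $h\to0$ and $g>0$ be deterministic sequences, and let $b>0$. The set of curves $r$ for which*

$$ng\phi_r(h)\to\infty\qquad\text{and}\qquad h^{b}\sqrt{ng\phi_r(h)}\to0$$

*has $\mu$-measure zero.*

**Proof.** Since $h^{-2}\le\theta$, such a curve satisfies $0\le\log X\le b\log\theta$ for all large $n$. By (6) and Lemma 2, the measure of this event tends to zero. Apply Fatou's lemma. ∎

With $g=1$, these are the usual bandwidth conditions for kernel regression.

### 3.4. The Sampling Error under a Global Bandwidth

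**Theorem 2.** *Assume (C1)–(C5) with $\kappa=0$, and take any global bandwidth. For every $q>0$, with probability tending to one, either the estimator is void or*

$$|\hat Z-\bar Z|+\hat e\le\theta^{-q}\le h^{2q}.$$

**Proof of Theorem 2.** We need an estimate that is uniform in the bandwidths.

**Lemma 3.** *Assume (C1)–(C4), fix $r$, and put $M=ng\,\mathbb E_rK_1$. There are constants $\varepsilon_r,C_r>0$ such that, with probability tending to one, the following hold simultaneously for all $h\le\varepsilon_r$ and $n^{-1/2}\le g\le\varepsilon_r$.*

*(i) If $X\le(\log n)^{-2}$, the estimator is void.*

*(ii) If $M\ge(\log n)^8$, the estimator is not void and $|\hat Z-\bar Z|+\hat e\le C_rM^{-1/8}$.*

By dominated convergence in $r$, the conclusions of Lemma 3 hold at the random curve and the given bandwidth with probability tending to one.

Fix $J>\max(40,16q)$. With probability tending to one,

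$$M\ge X\theta^{-2},\qquad\log n\le2\log X+\theta^2,\qquad X\notin[\theta^{-4},\theta^{J}].$$

The first statement follows from Lemma 1(i) and $\Lambda\le\theta$, and the second from (7). The third follows from (6), because $(J+4)\log\theta=o(\sigma)$.

If $X<\theta^{-4}$, then $\log n\le\theta^2$. Hence $X\le(\log n)^{-2}$ and the estimator is void.

If $X>\theta^J$, then $M\ge X^{1/2}$, and $\log n\le2\log X+X^{1/20}\le X^{1/16}$ once $\theta$ is large. Lemma 3(ii) therefore applies and gives the bound $C_r\theta^{-J/16}$. This is at most $\theta^{-q}$ with probability tending to one. ∎

### 3.5. Asymptotic Law of the Conditional Hazard Estimate

Under (C6), put $z=\langle\gamma,r\rangle$ and

$$\Gamma=\tfrac12Z_{zz}-\frac{F_zZ_z}{1-F},$$

where subscripts denote partial derivatives and all functions are evaluated at $(s,z)$.

**Theorem 3.** *Assume (C1)–(C6) with $\kappa=0$. Take a global bandwidth such that $g/\tau\to0$ in probability and the probability of a void estimator tends to zero. Then*

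$$\hat Z-Z^r(s)=Z_z\,m+\Gamma v+o_P(\tau).\tag{8}$$

*If $\sum\gamma_j^2/\lambda_j=\infty$, then*

$$\frac{\hat Z-Z^r(s)}{\tau Z_z}\xrightarrow{\ D\ }\mathcal N(0,1).$$

*If $\sum\gamma_j^2/\lambda_j<\infty$, then $\theta(\hat Z-Z^r(s))\to-Z_z\sum_j\gamma_jr_j/\lambda_j+\Gamma\|\gamma\|^2$ in probability.*

**Proof of Theorem 3.** We use the decomposition $\hat Z-Z^r(s)=(\hat Z-\bar Z)+B$ and the following lemma.

**Lemma 4.** *Assume (C1), (C3), (C4) and (C6). As $(h,g)\to0$, with no restriction on the relative size of $h$ and $g$:*

*(i) $B=Z_zm+\Gamma v+o_P(\tau)+O_P(g)$;*

*(ii) $\tau/|B|=O_P(1)$.*

Theorem 2 with $q=2$, together with (5), gives $\hat Z-\bar Z=o_P(\tau)$. Lemma 4(i) then gives (8).

Given the sample, $m/\tau$ is exactly standard normal. If $\sum\gamma_j^2/\lambda_j=\infty$, then $v/\tau\to0$ by (5), which proves the first limit. Otherwise $\theta\tau$ is bounded, $\theta v\to\|\gamma\|^2$, and $\theta m=-\sum\gamma_jw_jr_j/\lambda_j$ converges in $L^2(\mu)$ to $-\sum\gamma_jr_j/\lambda_j$. ∎

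Bandwidths satisfying the hypotheses exist. Define $h$ by $a=\frac12\log n$ and take $g=\theta^{-2}$. Then $\theta=n^{o(1)}$ and $X=n^{1/2+o_P(1)}$, which is the second case in the proof of Theorem 2.

The normal limit in Theorem 3 comes from the evaluation curve. Its scale $\tau$ does not involve the kernel or the local sample size, and the reported standard error $\hat e$ is smaller than every power of $\tau$.

## 4. Confidence Bands

As in [1], the bands are pointwise in $s$. Recall that $\operatorname{erf}(t)=2\Phi(\sqrt2\,t)-1$.

**Theorem 4.** *Assume (C1)–(C5).*

*(i) If $\kappa=0$ and (C6) holds, then $\mathcal C_n\to0$ for every global bandwidth.*

*(ii) If $0<\kappa<\infty$ and (C6) holds, then every deterministic global bandwidth satisfies*

$$\limsup_{n\to\infty}\mathcal C_n\le(1-\zeta)\operatorname{erf}(\kappa).$$

*If in addition $\sum\gamma_j^2/\lambda_j<\infty$, then $\mathcal C_n\to(1-\zeta)\operatorname{erf}(\kappa)$ for the bandwidth defined by $a+2\log\theta=\log n$ and $g=1/\theta$.*

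*(iii) If $\kappa=\infty$, then $\mathcal C_n\to1-\zeta$ for the bandwidth defined by $a+(1+b/2)\log\theta=\log n$ and $g=1/\theta$. Condition (C6) is not needed.*

The two explicit choices are global bandwidths, because $a/\log\theta\to\infty$.

**Proof of Theorem 4.** *(i)* If the interval covers, then $|B|\le|\hat Z-\bar Z|+u\hat e$. Theorem 2 therefore gives, for every $q>0$ and without (C6),

$$\mathcal C_n\le\mathbb P(|B|\le\theta^{-q})+o(1).\tag{9}$$

Under (C6), the right side tends to zero for $q=2$, by Lemma 4(ii) and $\tau\ge c/\theta$.

The other parts rest on two lemmas. Put

$$V^2=\frac{f^r(s)\int H'^2}{g}\sum_iK_i^2,\qquad\nu=\frac1V\sum_iK_i\,d(R_i).$$

**Lemma 5.** *Assume (C3) and the conditions on $H$ in (C4), and fix $r$. Let $h$, $g$ and weights $K_i\in[0,1]$ be functions of $R_1,\dots,R_n$, with $K_i=0$ when $\|R_i-r\|>h$. Then*

$$\mathbb P\big(Z^r(s)\in I_n(r)\mid R_1,\dots,R_n\big)=\Phi(u-\nu)-\Phi(-u-\nu)+o(1),$$

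*uniformly as $h+g+(g\sum K_i^2)^{-1}\to0$.*

**Lemma 6.** *Assume (C1)–(C5) with $\kappa>0$. Take a deterministic global bandwidth and $\varepsilon>0$. On the event $X\ge\theta^\varepsilon$, we have $g\sum K_i^2\to\infty$ in probability and*

$$\nu=W\sqrt X\,B+O_P(h^b\log^{3/2}X)+o_P(1),\qquad W\asymp_P1.$$

*(ii)* We distinguish four ranges of $X$.

- If $X\le\theta^{-\varepsilon}$, the probability given $r$ that the estimator is not void is at most $C_rX$, by a union bound. This range contributes $o(1)$.
- By (6) and Lemma 2, the range $\theta^{-\varepsilon}<X<\theta^\varepsilon$ has probability at most $\operatorname{erf}(\varepsilon\kappa)+o(1)$.
- Likewise, the range $\theta^\varepsilon\le X\le\theta^{2+\varepsilon}$ has probability at most $\operatorname{erf}(\kappa)+o(1)$. By Lemmas 5 and 6, the conditional coverage there is at most $1-\zeta+o_P(1)$.
- If $X>\theta^{2+\varepsilon}$, then $\sqrt X/\theta\ge X^{\varepsilon/(4+2\varepsilon)}$. Lemma 4(ii), (5) and Lemma 6 give $|\nu|\to\infty$ in probability. By Lemma 5, this range contributes $o(1)$.

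Adding the four contributions and letting $\varepsilon\to0$ proves the upper bound.

For the stated bandwidth, Theorem 1 gives $\log X=\log\theta-\sigma G+o_P(\sigma)$. The probability of $\theta^\varepsilon\le X\le\theta^{2-\varepsilon}$ therefore tends to $\operatorname{erf}((1-\varepsilon)\kappa)$. Lemma 4(i) and (5) give $B=O_P(1/\theta)$, and $h^2=\Lambda/\theta=\theta^{-1+o(1)}$. Thus $\nu\to0$ in probability on this range, and the conditional coverage tends to $1-\zeta$. Letting $\varepsilon\to0$ gives the matching lower bound.

*(iii)* Here $\sigma=o(\log\theta)$, so $X=\theta^{b/2+o_P(1)}$. By (C3), $|B|\le C_r(h^b+g^b)=\theta^{-b/2+o_P(1)}$. Lemma 6 gives $\nu\to0$ in probability, and Lemma 5 completes the proof. ∎

The failure in part (i) is not confined to single-index models. It occurs in the following sense along a segment starting from any model.

**Corollary 2.** *Assume (C1), (C2), (C4) and (C5) with $\kappa=0$, and take a deterministic global bandwidth. Let $f_0$ and $f_1$ be conditional densities satisfying (C3), and suppose that $f_1$ satisfies (C6). Let $\mathcal C_n(t)$ be the coverage under $(1-t)f_0+tf_1$. Then $\int_0^1\mathcal C_n(t)\,dt\to0$.*

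**Proof.** Use the subscript $t$ for the mixed model. The function

$$P(t)=(1-F_t^r(s))\,(1-E_KF_{g,t})\,B_t$$

is a polynomial of degree at most two, and $|B_t|\ge|P(t)|$. By Lemma 4(ii) and (5), $|P(1)|\ge\theta^{-2}$ with probability tending to one.

Remez's inequality [23] implies $\max_{[0,1]}|P|\le(4/|E|)^2\sup_E|P|$ for every $E\subset[0,1]$ of positive Lebesgue measure $|E|$. On the event above, the set $\{t:|B_t|\le\theta^{-4}\}$ thus has measure at most $4/\theta$. Integrate (9) over $t$ with $q=4$, using Fubini's theorem and dominated convergence. ∎

A bandwidth that depends on $r$ avoids the difficulty. The next statement is a standard undersmoothing argument, included for comparison. Let $D_{(k)}$ be the $k$th smallest of the distances $\|R_i-r\|$.

**Proposition 1.** *Assume (C3) and the conditions on $H$ in (C4). Let $(R_i)$ be stationary with an arbitrary marginal law, and suppose that it is ergodic or satisfies (C2). Fix $r$ in the support of that law. Let $k\le n$ be the largest integer with $kD_{(k)}^{2b}\le1$, or $k=1$ if there is none. In (1) and (2), use $g=k^{-1/(1+b)}$, with $K_i=1$ for the $k$ nearest curves (ties broken by index) and $K_i=0$ otherwise. Then the coverage at $r$ tends to $1-\zeta$.*

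**Proof.** The law of large numbers, applied to Lipschitz bump functions at $r$, shows that $D_{(l)}\to0$ almost surely for each fixed $l$. Hence $k\to\infty$, $h=D_{(k)}\to0$, $g\to0$ and $kg\to\infty$. Moreover,

$$\nu^2\le C_r\,kg(h^{2b}+g^{2b})\le C_r\big(g+k^{-b/(1+b)}\big)\to0.$$

Apply Lemma 5. ∎

## 5. Examples

*Models.* Let $\gamma$ be nonzero and not an eigenvector. Conditions (C3) and (C6) hold for the functional Cox model $Z^x(y)=Z_0(y)e^{\langle\gamma,x\rangle}$ with conditionally independent lifetimes, if $Z_0$ is positive and $C^2$ near $s>0$. They also hold for $S_i=\langle\gamma,R_i\rangle+\epsilon_i$ with i.i.d. normal errors independent of the curves.

*Brownian curves.* In $L^2[0,1]$ we have $\lambda_j=\pi^{-2}(j-\frac12)^{-2}$, so $\kappa=0$. Comparison with integrals gives

$$\sum w_j\sim\tfrac12\sqrt\theta,\qquad\sum w_j^2\sim\tfrac14\sqrt\theta,\qquad-\sum\log(1-w_j)\sim\sqrt\theta.$$

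Hence $a\sim\frac9{32}h^{-2}$ and $\sigma^2\sim a/3$. When $a\sim\log n$, the spread of $\log X$ is $\sigma\sim\sqrt{(\log n)/3}$, whereas $2\log\theta\sim4\log\log n$. Theorem 4(i) applies to independent Brownian curves and to their moving sums of any fixed order.

The curves simulated in [1] are moving sums of random quadratic polynomials. They span only three dimensions, so that experiment could not display the effect.

*Critical spectra.* Table 1 evaluates Theorem 4(ii) for $\lambda_j=e^{-\kappa\sqrt j}$.

**Table 1.** Best limiting coverage of a nominal 95% interval over deterministic global bandwidths, under (C6) with a Cameron–Martin index.

| $\kappa$ | 0.25 | 0.5 | 1 | 2 |
|---|---|---|---|---|
| $0.95\operatorname{erf}(\kappa)$ | 0.263 | 0.494 | 0.801 | 0.946 |

For $\lambda_j=e^{-j^\alpha}$, part (i) applies when $0<\alpha<1/2$ and part (iii) applies when $\alpha>1/2$.

## 6. Conclusions and Perspectives

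For infinite-dimensional Gaussian covariates, the local sample size at a random curve is asymptotically log-normal. The spectrum determines whether its spread fits within the range in which the plug-in interval is valid. When $\kappa=0$ it does not, and the smoothing has to be adapted to the evaluation curve.

Several questions remain open. We have not treated non-Gaussian covariates, conditionally dependent responses or censoring. The upper bound at the critical spectrum is proved only for deterministic bandwidths. We give no rate in Theorem 4(i), and the Brownian example suggests that the convergence is slow. Finally, a nonparametric estimator of $\tau|Z_z|$ would turn the normal limit of Theorem 3 into an interval of a different kind.

## Appendix A

**Proof of Lemma 1.** *Step 1: tilting.* Fix $r$, let $R\sim\mu$, and put $Y=\theta\|R-r\|^2$. Let $\mathbb Q$ be the probability with density proportional to $e^{-Y/2}$. Under $\mathbb Q$, the coordinates $\langle R-r,e_j\rangle$ are independent and normal, with means $-(1-w_j)r_j$ and variances $w_j/\theta$. The normalising constant is

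$$\mathbb E_re^{-Y/2}=\prod_j(1-w_j)^{1/2}e^{-w_jx_j^2/2}=e^{-a-\sigma G-\Lambda/2}.$$

Consequently, for bounded $\chi$,

$$\mathbb E_r\chi(R)=e^{-a-\sigma G}\,\mathbb E_{\mathbb Q}\big[\chi(R)e^{(Y-\Lambda)/2}\big].\tag{A1}$$

*Step 2: Fourier bounds.* If $\Delta$ is normal with mean $\alpha$ and variance $\beta$, and $\eta$ is purely imaginary, then

$$\mathbb Ee^{\eta\Delta^2+t\Delta}=(1-2\eta\beta)^{-1/2}\exp\frac{\eta\alpha^2+t\alpha+t^2\beta/2}{1-2\eta\beta}.\tag{A2}$$

At $t=0$ the exponent has nonpositive real part. Let $\varphi(\xi)=\mathbb E_{\mathbb Q}e^{i\xi Y}$. Since $\log(1+w^2y)\ge w^2\log(1+y)$ for $0\le w\le1$ and $y\ge0$,

$$|\varphi(\xi)|\le\prod_j(1+4\xi^2w_j^2)^{-1/4}\le\varphi_0(\xi):=(1+4\xi^2)^{-\sigma^2/2}.$$

For large $\sigma$ we have $\int\varphi_0\le C/\sigma$ and $\int|\xi|\varphi_0\le C/\sigma^2$. Therefore $Y$ has a density $\rho$ under $\mathbb Q$, with

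$$\rho\le C/\sigma,\qquad|\rho'|\le C/\sigma^2.\tag{A3}$$

*Step 3: a lower bound for $\rho$.* Under $\mathbb Q$ we can write $Y=\sum w_j(N_j-\sqrt{1-w_j}\,x_j)^2$, with independent standard normal $N_j$. Thus

$$\mathbb E_{\mathbb Q}Y-\Lambda=\sum w_j(1-w_j)(x_j^2-1),\qquad\operatorname{Var}_{\mathbb Q}Y=\sum w_j^2\big(2+4(1-w_j)x_j^2\big)\ge4\sigma^2.$$

The third absolute central moments of the summands add up to at most $C\sum w_j^3(1+|x_j|^3)$.

Let $\mathcal E_L$ be the set of $r$ for which $|\mathbb E_{\mathbb Q}Y-\Lambda|\le L\sigma$ and both the variance and this last sum are at most $L\sigma^2$. By Markov's inequality, $\mu(\mathcal E_L)\ge1-C/L$. On $\mathcal E_L$, the Berry–Esseen theorem gives

$$\mathbb Q(|Y-\Lambda|\le\varepsilon\sigma)\ge c_L\varepsilon-C_L/\sigma,\qquad0<\varepsilon\le1.$$

For fixed $\varepsilon$ and large $\sigma$, it follows that $\rho\ge c_L/(4\sigma)$ at some point of $[\Lambda-\varepsilon\sigma,\Lambda+\varepsilon\sigma]$. If $\varepsilon$ is small enough in terms of $L$, then (A3) gives $\rho\ge c_L/(8\sigma)$ on the whole interval. Hence

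$$\inf_{[\Lambda-1,\Lambda]}\rho\asymp_P1/\sigma.\tag{A4}$$

*Step 4: proof of (i).* For $0\le y\le\Lambda$ put $k_l(y)=K^l(\sqrt{y/\Lambda})\,e^{(y-\Lambda)/2}$. By (C4), $K(\sqrt{y/\Lambda})$ lies between two constant multiples of $K(1)+(\Lambda-y)/\Lambda$. Therefore

$$c\,(K(1)+1/\Lambda)^l\le\int_{\Lambda-1}^\Lambda k_l\le\int_0^\Lambda k_l\le C\,(K(1)+1/\Lambda)^l.\tag{A5}$$

By (A1), $\mathbb E_rK_1^l=e^{-a-\sigma G}\int_0^\Lambda k_l\rho$. Now (A3)–(A5) give (i).

*Step 5: proof of (ii).* By (A2),

$$\mathbb E_{\mathbb Q}e^{i\xi Y+t\omega}=\varphi(\xi)\,e^{tm(\xi)+t^2v(\xi)/2},$$

where

$$m(\xi)=-\sum_j\frac{\gamma_j(1-w_j)r_j}{1-2i\xi w_j},\qquad v(\xi)=\frac1\theta\sum_j\frac{\gamma_j^2w_j}{1-2i\xi w_j}.$$

Hence $\mathbb E_{\mathbb Q}[\omega^le^{i\xi Y}]=\varphi(\xi)P_l(\xi)$, with $P_1(\xi)=m(\xi)$ and $P_2(\xi)=m(\xi)^2+v(\xi)$.

In $L^2(\mu)$ we have $\|m(\xi)\|\le\tau$ and $\|m(\xi)-m\|\le2|\xi|\tau$. Also $|v(\xi)-v|\le2|\xi|v$. By (5), it follows that $\int|P_l(\xi)-P_l(0)|\,d\mu\le C|\xi|\tau$ for $l=1,2$.

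By Fourier inversion, the signed measure $\mathbb E_{\mathbb Q}[\omega^l-P_l(0);\,Y\in dy]$ has a density bounded by

$$D_l=\int\varphi_0(\xi)\,|P_l(\xi)-P_l(0)|\,d\xi=O_P(\tau/\sigma^2).$$

Using (A1), (A4) and (A5), we obtain

$$|E_K\omega^l-P_l(0)|\le D_l\,\frac{\int_0^\Lambda k_1}{\int_0^\Lambda k_1\rho}=O_P(\tau/\sigma).$$

Finally, $P_1(0)=m$ and $P_2(0)=v+m^2$, where $m^2=O_P(\tau^2)=o_P(\tau)$. ∎

**Proof of Lemma 2.** The first chain of inequalities follows from $w_j^2\le w_j(2-w_j)$, $h\le1$ and $\sigma\to\infty$. The inequality $-\log(1-w)\ge w$ gives $a\ge\sigma^2$.

Since $\log(1+y)\le\frac y{1+y}(1+\log(1+y))$ for $y\ge0$,

$$2a\le\sum_j\log(1+\theta\lambda_j)\le\Lambda\big(1+\log(1+\theta\lambda_1)\big).$$

Each summand of $2a$ is nonnegative and is equivalent to $\log\theta$. Thus $a/\log\theta\to\infty$.

Put $L=\log\theta$. If $\kappa<\kappa'<\infty$, then $w_j\to1$ uniformly over $j\le(L/\kappa')^2$. If $0<\kappa'<\kappa$, then

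$$\sum_{j>(L/\kappa')^2}w_j\le\theta\sum_{j>(L/\kappa')^2}\lambda_j\to0.$$

Therefore $L^{-2}\sum w_j$ and $L^{-2}\sum w_j^2$ both tend to $\kappa^{-2}\in[0,\infty]$. This gives the remaining claims. ∎

The dependence between the curves enters Lemmas 3 and 6 only through the next estimate.

**Lemma A1.** *Assume (C1) and (C2), and let $h\le1$ and $n\ge2$. Suppose that $|\chi|\le1$, that $\chi$ vanishes outside the ball $\mathcal B=\{x:\|x-r\|\le h\}$, and that $\chi$ is $b$-Hölder on $\mathcal B$ with constant at most $n^3$. Then*

$$\operatorname{Var}\sum_{i\le n}\chi(R_i)\le Cn\log n\ \mathbb E\chi(R_1)^2+Cn^{-5}.$$

**Proof.** Put $\chi_1(x)=\inf_{y\in\mathcal B}\{\chi(y)+2n^{10/b}\|x-y\|\}$. For $x\in\mathcal B$, only points with $\|x-y\|\le n^{-10/b}$ matter, so $|\chi_1-\chi|\le n^{-7}$ on $\mathcal B$. Define

$$\chi_2(x)=\min(1,\chi_1(x))\,\big(1-n^{14}(\|x-r\|-h)_+\big)_+.$$

Then $|\chi_2|\le1$ and $\operatorname{Lip}(\chi_2)\le n^C$.

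The variable $\|R_1-r\|^2$ is the sum of $\langle R_1-r,e_1\rangle^2$ and an independent variable. It therefore falls in any interval of length $\eta$ with probability at most $C\sqrt\eta$. It follows that $\mathbb E|\chi(R_1)-\chi_2(R_1)|\le Cn^{-7}$.

By (C2), the covariances of the sequence $\chi(R_i)$ are at most $Cn^{-7}$ in absolute value at lags exceeding a suitable multiple of $\log n$. The other covariances are at most $\mathbb E\chi(R_1)^2$ in absolute value. Summing gives the result. ∎

The same observation on $\|R_1-r\|^2$ shows that $\phi_r(h)\le Ch$. Hence $h\ge c/n$ whenever $n\phi_r(h)\ge1$. In that case Lemma A1 applies, after rescaling by a constant, to $K^l(\|x-r\|/h)$, $l=1,2$, multiplied by any function whose Hölder norm on $\mathcal B$ is at most $C_r$.

**Proof of Lemma 3.** All constants in this proof may depend on $r$. Choose $\varepsilon_r\le1$ so that, for $\|x-r\|\le2\varepsilon_r$ and $|y-s|\le2\varepsilon_r$, the Hölder bounds of (C3) hold and both $f^x(y)$ and $1-F^x(y)$ are bounded away from zero.

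*(i)* For each dyadic $g'\in[n^{-1/2},2\varepsilon_r]$, let $h'$ be the largest radius not exceeding $\varepsilon_r$ such that $ng'\phi_r(h')\le2(\log n)^{-2}$. The expected number of indices with $\|R_i-r\|\le h'$ and $|S_i-s|\le g'$ is at most $C(\log n)^{-2}$. There are $O(\log n)$ values of $g'$, so with probability tending to one no such index exists for any of them.

If $X\le(\log n)^{-2}$, choose $g'$ with $g\le g'<2g$. Then $h\le h'$, and the estimator is void.

*(ii)* Put $\Sigma_0=\sum K_i$, $\Sigma_1=\sum K_iH_i'$ and $\Sigma_2=\sum K_i(1-H_i)$. Their means are of exact order $M/g$, $M$ and $M/g$. Condition on the curves. Conditional independence bounds the expected conditional variance, and Lemma A1 bounds the variance of the conditional mean. For $M\ge1$ this gives $\operatorname{Var}\Sigma_l\le C\log n\ \mathbb E_r\Sigma_l$, and hence

$$\mathbb P\big(|\Sigma_l/\mathbb E_r\Sigma_l-1|>\delta\big)\le\frac{C\log n}{\delta^2M},\qquad l=0,1,2.\tag{A6}$$

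The map $h\mapsto\mathbb E_rK_1$ is continuous and increasing. Divide the parameter range into dyadic cells in $(\mathbb E_rK_1,g)$. Only $O(\log^2n)$ cells meet $\{M\ge(\log n)^8\}$.

Take such a cell. Let $M_0\ge(\log n)^8/4$ be the least value of $M$ on it, and put $\delta=M_0^{-1/8}$. Choose a grid of $O(\delta^{-2})$ points, including the corners, on which consecutive values of $\mathbb E_rK_1$ and of $g$ have ratio at most $1+\delta$. By (A6), the probability of a relative error larger than $\delta$ somewhere on this grid is at most

$$CM_0^{-1/2}\log n\le C(\log n)^{-3}.$$

The sum of these bounds over the cells tends to zero.

It remains to interpolate between grid points. All three sums are nondecreasing in $h$, and $\Sigma_1$ is nondecreasing in $g$. Between neighbouring grid values of $h$, their means change by a factor $1+O(\delta)$. For $g\le g'\le(1+\delta)g$, the mean of $\Sigma_1$ also changes by such a factor, because $H'(t/g')-H'(t/g)$ is nonnegative and has integral $g'-g$. Further, $|H(t/g')-H(t/g)|\le C\delta$, so $\Sigma_2$ changes by at most $C\delta\Sigma_0$.

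Hence $\Sigma_l=(1+O(M^{-1/8}))\,\mathbb E_r\Sigma_l$ throughout the cells, with probability tending to one. The conclusion follows from $\hat Z=\Sigma_1/(g\Sigma_2)$ and $\hat e^2\le C\hat Z/(g\Sigma_2)\le C/M$. ∎

**Proof of Lemma 4.** Under (C6), $d(x)$ is the following function of $\omega=\omega(x)$:

$$d=\mathbb E\big[f(s-gT,z+\omega)-Z(s,z)\big(1-F(s-gT,z+\omega)\big)\big],$$

where the expectation is over $T$. Let $d_0,d_1,d_2$ be its value and its first two derivatives at $\omega=0$. They depend only on $(z,g)$. At $g=0$ the function equals $(1-F(s,z+\omega))(Z(s,z+\omega)-Z(s,z))$. For fixed $z$, therefore,

$$d_0=O(g),\qquad d_1\to(1-F)Z_z,\qquad d_2\to2(1-F)\Gamma.$$

On the ball we have $|\omega|\le\|\gamma\|h$, so the Taylor remainder is $o(1)\omega^2$. Lemma 1(ii) and $v\le C\tau$ give

$$E_Kd=d_0+d_1m+\tfrac12d_2v+o_P(\tau).\tag{A7}$$

Since $E_KF_g\to F^r(s)<1$, part (i) follows from (3).

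For (ii), note that $(m,z)$ is Gaussian, with $\operatorname{Cov}(\theta m,z)=-\sum\gamma_j^2w_j$. By (5), its squared correlation tends to

$$\frac{\|\gamma\|^4}{\big(\sum\gamma_j^2\lambda_j\big)\big(\sum\gamma_j^2/\lambda_j\big)}.$$

This limit is zero if the last sum diverges. Otherwise it is less than one by the equality case of the Cauchy–Schwarz inequality, since $\gamma$ is not an eigenvector. Hence, given $z$, the variable $m$ is normal with variance at least $c\tau^2$. For $\eta>0$,

$$\mathbb P\big(|d_0+d_1m+\tfrac12d_2v|\le2\eta\tau\mid z\big)\le\min(1,C\eta/|d_1|).$$

The limit of $d_1$ is almost surely nonzero. By (A7) and dominated convergence, $\limsup\mathbb P(|E_Kd|\le\eta\tau)$ tends to zero as $\eta\to0$. Finally, $|B|\ge|E_Kd|$ by (3). ∎

**Proof of Lemma 5.** We work conditionally on the curves. The variables $U_i=H_i'/g-Z^r(s)(1-H_i)$ are independent, have means $d(R_i)$, and are bounded by $C_r/g$. Uniformly over the curves in the ball, $g\operatorname{Var}U_i\to f^r(s)\int H'^2$.

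The variables $K_iU_i/V$ are bounded by $C_r(g\sum K_i^2)^{-1/2}$, and their variances add up to $1+o(1)$. By the Berry–Esseen theorem, the Kolmogorov distance between the law of $\sum K_iU_i/V-\nu$ and the standard normal law tends to zero.

The means of $\hat f$ and $\hat F$ tend to $f^r(s)>0$ and $F^r(s)<1$. Their variances are at most $C_r/(g\sum K_i^2)$, because $\sum K_i\ge\sum K_i^2$. In particular, the probability of a void estimator tends to zero.

When the estimator is not void, (2) shows that the interval covers exactly when

$$\Big|\sum_iK_iU_i\Big|\le uV\big(\hat f/f^r(s)\big)^{1/2}.$$

The result follows. ∎

**Proof of Lemma 6.** We work on the event $X\ge\theta^\varepsilon$. There, Lemma 2 gives $\Lambda=O(\log^2X)$. By (7) and Lemma 1(i), with probability tending to one,

$$\log n\le C\log^3X,\qquad ng\,\mathbb E_rK_1\ge ng\,\mathbb E_rK_1^2\ge X^{1/2}.$$

Lemma A1 and Chebyshev's inequality then give $\sum K_i^l=(1+o_P(1))\,n\mathbb E_rK_1^l$ for $l=1,2$. In particular, $g\sum K_i^2\to\infty$ in probability.

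Now write

$$\nu=\frac{\sum K_i}{V}\,E_Kd+\frac1V\sum_iK_i\big(d(R_i)-E_Kd\big).$$

Lemma 1(i) gives $(\mathbb E_rK_1)^2/\mathbb E_rK_1^2\asymp_P\phi_r(h)$. By (3), the first term is therefore $W\sqrt X\,B$ with $W\asymp_P1$.

Given $r$, the sum in the second term has mean zero, and $|d-E_Kd|\le C_rh^b$ on the ball. By Lemma A1, its variance is at most $C_r(nh^{2b}\log n\ \mathbb E_rK_1^2+n^{-5})$. Since $V^2\asymp_Pn\mathbb E_rK_1^2/g$, the second term is $O_P(h^b\sqrt{\log n})+o_P(1)$. The bound on $\log n$ completes the proof. ∎
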